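# On the Necessity of Importance Weights in KL-Regularized Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous reinforcement learning trains an agent on rollouts from a stale sampler, and the importance weights that correct for this can have variance exponential in the episode length. KL-Regularized Policy Optimization (KLPO) removes them with a loss that needs one rollout and no critic, but its target is only one improvement step from the sampler. We ask whether a single-rollout update can do the same for the KL-regularized optimum, and show that random tool outputs rule this out. First, we classify all smooth single-rollout losses that are stationary at the optimum. Each is built from fully importance-weighted returns. Second, we allow arbitrary stop-gradients. Every rule that has the optimum as a fixed point and is substantially less noisy than importance sampling is unstable on the same realizable one-parameter model. For $H$ steps with local chi-square mismatch $\chi^2$, the smallest possible growth rate tends to $(\sqrt{1+\chi^2}-1)/2$ with a critic. Without a critic it has order $\chi\sqrt H$, and we determine the constant. Third, accepting bias does not help: every polynomially bounded rule needs exponential time on some task that is solved by estimating one mean. For stable, low-noise updates of this kind, anchoring the target near the sampler is therefore necessary.

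## 1 Introduction

A language agent is usually trained on trajectories that an older policy produced. The classical correction multiplies each return by a product of probability ratios, which becomes unusable on long episodes. Several recent methods drop that product (Marek and Ryabinin, 2026; Zhang, 2026; Bai et al., 2026).

Token-level KLPO (Zhang, 2026) shows how much can be kept. It minimizes a true loss, uses one rollout per prompt, learns no critic, and remains exact when tools are random. Its target, however, is built from the sampler's own action values. It is one step of policy mirror descent, and it changes with every sampler version. The response-level variant does reach the regularized optimum in deterministic generation, but it needs a normalizer, and its target can be infeasible under random tools.

One would like a loss with KLPO's properties whose solution is the regularized optimum itself. Failing that, a stable update with that fixed point would do. Data of any age would then serve one goal. The same wish lies behind the double-sampling problem and the deadly triad of classical reinforcement learning (Baird, 1995; Sutton and Barto, 2018). The known counterexamples there concern particular algorithms, and leave open whether a better design exists.

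We prove that none does, among all updates that backpropagate a function of one rollout and the model's outputs. The results hold for every smooth Bellman backup, including ordinary off-policy evaluation.

- **A classification of losses** (Section 3). Every consistent loss is a sum of local scores of importance-weighted returns. The ratios disappear only when the target is the sampler's own value function.
- **One counterexample for all update rules** (Section 4). Stability under every parameterization is possible exactly when the update is as noisy as importance sampling, up to polynomial factors. Below that threshold we find the smallest possible rate of divergence.
- **Biased rules and groups** (Section 5). An exponential lower bound holds with no consistency assumption, on tasks that are statistically easy. Groups of rollouts reduce to single rollouts once their tool outputs differ.

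## 2 Background

### 2.1 Environments and Targets

Fix a prompt. At step $u=1,\dots,H$, the agent sees the history $s_u=(a_1,o_1,\dots,a_{u-1},o_{u-1})$, takes an action $a_u$, and receives a tool output $o_u\sim P(\cdot\mid s_u,a_u)$. An action is everything generated between two tool calls. The rollout $\tau=s_{H+1}$ has reward $R(\tau)\in[0,1]$. The last output is the verifier's verdict, so $R$ is a fixed function and all uncertainty is in the environment $P$.

Actions come from a fixed sampler $q$. We write $\mathbb E$ for expectation under $(q,P)$, and $d_P(s)$ for the probability of visiting $s$.

**Assumption 1 (Finite Model and Smooth Backup).** The sets of actions and outputs are finite, there are at least two actions, and $q$ is positive. Each nonterminal history has a smooth *backup* $F_s:\mathbb R^{\mathcal A}\to\mathbb R$ with $F_s(0)=0$, whose gradient is everywhere a positive probability vector.

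The model outputs a *table* $\theta$, consisting of one vector $\theta_s\in\mathbb R^{\mathcal A}$ per nonterminal history. Define
$$
V_\theta(s)=F_s(\theta_s),\qquad \pi_\theta(\cdot\mid s)=\nabla F_s(\theta_s),\qquad A_\theta(s,a)=\theta(s,a)-V_\theta(s),
$$
with $V_\theta(\tau)=R(\tau)$. We call $\pi_\theta$ the continuation policy. The *target* $Q_P^\star$ is the unique table satisfying
$$
\theta(s,a)=\sum_oP(o\mid s,a)V_\theta(sao).
$$
Its entries lie in $[0,1]$. Two backups matter most.

**The KL-regularized optimum.** Take $F_s(\theta_s)=\beta\log\sum_a\pi_{\rm ref}(a\mid s)e^{\theta(s,a)/\beta}$. Then $\pi_\theta$ is the trainer, $A_\theta=\beta\log(\pi_\theta/\pi_{\rm ref})$, and $V_\theta$ is a critic. At the target, the trainer maximizes expected reward minus $\beta$ times its KL divergence from $\pi_{\rm ref}$. The reference may be the sampler itself.

**The KLPO target.** Take $F_s(\theta_s)=\sum_aq(a\mid s)\theta(s,a)$. The continuation policy is $q$, and the target is the sampler's action value. KLPO's trainer is proportional to $q\,e^{\theta/\beta}$.

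Along a rollout, put
$$
\delta_u=\theta(s_u,a_u)-V_\theta(s_{u+1}),\qquad
\rho_u=\frac{\pi_\theta(a_u\mid s_u)}{q(a_u\mid s_u)},\qquad
W_u=\prod_{v>u}\rho_v,\qquad
Z_u=R-\sum_{v>u}A_\theta(s_v,a_v).
$$
The regularized action value of the continuation policy is $Q_P^\theta(s,a)=\mathbb E[W_uZ_u\mid s_u=s,a_u=a]$. Telescoping gives $\theta(s_u,a_u)-Z_u=\sum_{v\ge u}\delta_v$, and hence
$$
\theta(s,a)-Q^\theta_P(s,a)=\mathbb E\Big[\sum_{v\ge u}\rho_{u+1}\cdots\rho_v\,\delta_v\ \Big|\ s_u=s,\ a_u=a\Big].\tag{1}
$$

Fix a base environment $P_0$, and write $\theta^\star=Q^\star_{P_0}$ and $\pi^\star=\pi_{\theta^\star}$.

**Assumption 2 (Random Tools).** The kernel $P_0$ is positive. For each $(s,a)$ before the last step, $V_{\theta^\star}(sao)$ takes at least four distinct values as $o$ varies. At the last step, $\operatorname{Var}(R\mid s_H,a_H)\ge\nu>0$.

Suppose there are at least four outputs and the verdict can always change the reward. Then almost every $P_0$ satisfies Assumption 2 for some $\nu$, including environments arbitrarily close to deterministic ones. Both assumptions are in force in Sections 3 and 4.

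### 2.2 Losses and Update Rules

A *loss* is any smooth function $\ell(\theta;\tau)$. A *rule* is any table $g(\theta;\tau)$ that is continuous in $\theta$ and vanishes at histories that $\tau$ does not visit. A rule trains a model $w\mapsto\theta(w)$ by stepping along
$$
-\langle g(\theta(w);\tau),\,\partial_w\theta(w)\rangle ,
$$
where the pairing is Euclidean. This describes backpropagation through a surrogate evaluated on the rollout, with any stop-gradients. Losses and rules may use the whole table, the sampler, and the reference. Independent auxiliary draws can be averaged out, which only lowers the variance.

A rule is *consistent* if $\mathbb E\,g(Q_P^\star;\tau)=0$ for every $P$ in a neighborhood of $P_0$. A loss is consistent if its gradient satisfies the same condition. This is weaker than requiring the target to be a minimizer.

Let $\Pi$ subtract the sampler mean from each row of a table. A rule is *critic-free* if it depends on $\theta$ only through $\Pi\theta$ and satisfies $\langle g,f\rangle=\langle g,\Pi f\rangle$ for all $f$. For rules with a critic, we let $\Pi$ be the identity instead.

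Writing $f_u=f(s_u,a_u)$, three examples are
$$
\langle g^{\rm TD},f\rangle=\sum_uf_u\delta_u,\qquad
\langle g^{\rm SC},f\rangle=-\sum_u(\Pi f)_uZ_{u-1},\qquad
\langle g^{\rm IS},f\rangle=\sum_u(\Pi f)_u\big[(\Pi\theta)_u-W_uZ_u\big].\tag{2}
$$
The first is temporal-difference learning and uses a critic. The second is critic-free: it multiplies sampler-centered scores by the regularized return, as in the G-estimation of Robins (2004). The third is importance-weighted regression and exists in both forms.

All three are consistent in every environment. Indeed, at the target $\mathbb E[\delta_v\mid s_v,a_v]=0$, and $Z_{u-1}=V_\theta(s_u)-\sum_{v\ge u}\delta_v$. Thus consistency alone needs no importance weights. The question is whether such a rule can also be a gradient, or at least be stable.

## 3 Single-Rollout Losses

Given a smooth potential $\psi_s:\mathbb R^{\mathcal A}\to\mathbb R$ at each history, define
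$$
\ell_\psi(\theta;\tau)=\sum_u\Big[\langle\nabla\psi_{s_u}(\theta_{s_u}),\theta_{s_u}\rangle-\psi_{s_u}(\theta_{s_u})-\frac{\partial_{a_u}\psi_{s_u}(\theta_{s_u})}{q(a_u\mid s_u)}\,W_uZ_u\Big].
$$
Each summand is a Bregman-type score of an importance-weighted return. These are the only consistent losses. Appendix A contains the proofs.

**Theorem 1 (Classification of Consistent Losses).** *A loss $\ell$ is consistent if and only if there are potentials $\psi_s$ such that, for all $\theta$ in a neighborhood of $\theta^\star$ and all environments $P$,*
$$
\boxed{\ \mathbb E\,\ell(\theta;\tau)=\mathbb E\,\ell_\psi(\theta;\tau)+C(P)\ }
$$
*with $C(P)$ independent of $\theta$.*

The theorem leaves room for control variates, but they cannot remove the weights.

**Corollary 2 (The Coefficient of the Reward).** *Let $\ell$ be consistent, and let $\tau$ and $\tau'$ differ only in the verdict. Near $\theta^\star$,*
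$$
\nabla_{\theta_{s_1}}\big[\ell(\theta;\tau)-\ell(\theta;\tau')\big]
=-\big(R(\tau)-R(\tau')\big)\Big(\prod_{u=2}^H\rho_u\Big)\frac{\nabla\partial_{a_1}\psi_{s_1}(\theta_{s_1})}{q(a_1\mid s_1)} .
$$

The last factor depends on nothing after the first action. If the reward influences the gradient at the first decision at all, it does so through the full, unclipped product of ratios.

For the KL backup, taking $\psi_{s_1}=F_{s_1}$ and all other potentials zero gives the negative regularized return, which is the objective of RPG (Zhang et al., 2026). For the sampler backup, $\psi_s=\operatorname{Var}_q(\cdot)/(2\beta)$ gives KLPO's profiled token objective up to a constant.

The ratios at a history are identically one only if $\nabla F_s=q(\cdot\mid s)$. Among all backups, KLPO's is therefore the only one whose losses can pass the reward to earlier decisions without ratios. Some tool randomness is essential for this conclusion: in deterministic environments, $\sum_u\delta_u^2$ is minimized at the target.

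## 4 Update Rules with Stop-Gradients

Most practical updates are not gradients of a loss. We now ask only that they be locally stable. Appendix B contains the proofs.

### 4.1 Gain, Noise, and Instability

Work in $P_0$, and consider rules whose mean has a Jacobian $J$ at $\theta^\star$. A *feature* is a nonzero table with $f=\Pi f$. Its norm is given by $\|f\|^2=\mathbb E\sum_uf_u^2$.

The one-parameter model $\theta^\star+wf$ contains the target. For the KL backup it is a log-linear policy class. When $\|f\|=1$, its linearized mean dynamics are $\dot w=-\mu(f)w$, where
$$
\mu(f)=\frac{\langle f,Jf\rangle}{\|f\|^2}.
$$

A rule has *unit gain* if $\mu(f)\ge1$ for every feature supported on a single history. Any rule that corrects an isolated error at a positive linear rate can be rescaled to have unit gain. Its *noise* and *instability* are
$$
\sigma^2=\max_f\frac{\mathbb E\langle g(\theta^\star;\tau),f\rangle^2}{\|f\|^2},\qquad
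\lambda=\max\Big\{0,\ -\min_f\mu(f)\Big\}.
$$
If $\lambda>0$, the target repels the mean dynamics in some realizable one-parameter model. No step size or positive preconditioner changes that sign.

The benchmark is the second moment of the importance weight at the target,
$$
M=\max_{s,a}\ \mathbb E[W_u^2\mid s_u=s,\ a_u=a].
$$
Let $\eta=1-q(a\mid s)$ at a maximizing pair.

### 4.2 The Stability Threshold

**Theorem 3 (A Universal Counterexample).** *There is a feature $f$, depending only on the instance and on whether a critic is used, such that every consistent unit-gain rule satisfies*
$$
\boxed{\ \sigma^2\le\frac{\eta^2\nu M}{64H}\quad\Longrightarrow\quad\mu(f)\le-\frac{\eta}{8H}\ }.
$$
*Conversely, $g^{\rm IS}$ has $\mu\equiv1$ and $\sigma^2\le4H^3M$.*

The theorem holds in every environment satisfying Assumption 2, and the same feature defeats every rule below the threshold. Soft Q-learning, Retrace (Munos et al., 2016), and $g^{\rm SC}$ have unit gain and polynomial noise. They are all covered once $M$ is large, as is any other scheme of clipping or traces that preserves the fixed point and has low noise.

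The mechanism has two parts. Changing rewards on trajectories that are likely under $\pi^\star$ but rare under $q$ moves the target while barely moving the data. A low-noise rule is therefore almost flat in that direction. Separately, random tools prevent a consistent rule from responding at later histories to an error at an earlier one. A feature that follows the flat direction, but with half the amplitude at its earliest history, then chases its own continuation.

### 4.3 The Exact Rate of Divergence

Fix $\chi,\nu>0$. Consider any sequence of instances with $H\to\infty$ in which
$$
\mathbb E[(\rho_u-1)^2\mid s_u]=\chi^2
$$
at every history when $\theta=\theta^\star$. Then $M=(1+\chi^2)^{H-1}$. For the KL backup, every environment has such a sampler.

Let $\lambda_H(\alpha)$ be the infimum of $\lambda$ over consistent unit-gain rules with $\sigma^2\le M^\alpha$.

**Theorem 4 (Smallest Possible Instability).** *If $\alpha>1$, then $\lambda_H(\alpha)=0$ for large $H$. If $0<\alpha<1$, then*
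$$
\boxed{\ \lambda_H(\alpha)=(1+o(1))\times
\begin{cases}
\dfrac{\sqrt{1+\chi^2}-1}{2}&\text{with a critic},\\[2mm]
\dfrac{\chi}{2}\sqrt{(1-\alpha)H}&\text{for critic-free rules}.
\end{cases}\ }
$$

With a critic, the transition is abrupt. A rule with $\sigma\le H$ already attains the limiting rate, and allowing variance $M^{0.99}$ does not lower it. Without a critic, partial importance weighting lowers the rate gradually, but the rate remains of order $\sqrt H$ for every $\alpha<1$.

## 5 Biased Rules and Groups

### 5.1 A Lower Bound without Consistency

A rule might accept a small bias in order to avoid Theorem 3. The following tasks rule this out. They use early termination and only one intermediate tool call, and Assumption 2 is not needed. Appendix C contains the proofs.

Use the KL backup. Fix $0<\gamma<1/2$, and take an odd $n$ with
$$
\zeta:=e^{-2\gamma^2n}\le\tfrac12e^{-1/(2\beta)}.
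$$
An episode proceeds as follows.

1. The first action $a_1\in\{0,1\}$ is uniform under both the sampler and the reference.
2. With probability $1/2$, a tool ends the episode with a Bernoulli reward of mean $\frac12+ba_1$.
3. Otherwise, the agent writes $n$ binary tokens. Each is a one with probability $\frac12+\gamma$ under the reference and $\frac12-\gamma$ under the sampler. The reward is Bernoulli with mean $\frac12+xa_1\mathbf 1_E$, where $E$ is the event that most tokens are ones.

Replace $x$ by the parameter $c=\beta\log\mathbb E_{\pi_{\rm ref}}e^{x\mathbf 1_E/\beta}$. For $|b|,|c|\le1/4$, let $\Theta(b,c)$ be the target.

A *task* consists of a starting point $(b_0,c_0)\in[-\frac18,\frac18]^2$, one of the models
$$
\theta^1(w)=\Theta(b_0+w,\ c_0),\qquad \theta^2(w)=\Theta(b_0-w,\ c_0+2w),
$$
and a parameter $w^\star$ with $\frac1{32}\le|w^\star|\le\frac1{16}$. Its environment is the one whose target is $\theta^i(w^\star)$. Every task is thus realizable.

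**Theorem 5 (Easy Tasks That Defeat Every Bounded Rule).** *In every task, an estimator that knows the model recovers $w^\star$ from $m$ rollouts with mean squared error at most $1/m$. However, for every rule with $\|g\|_1\le B$ on the tables $\Theta(b,c)$, there is a task in which the mean dynamics*
$$
\dot w=-\mathbb E\langle g(\theta^i(w);\tau),\partial_w\theta^i(w)\rangle,\qquad w(0)=0,
$$
*stopped at the boundary of the model, keep $|w-w^\star|\ge1/32$ until time $e^{2\gamma^2n}/(160B)$.*

For fixed $\beta$ and $\gamma$, the bound $B$ is polynomial in $n$ for token-level importance sampling, score centering, residual gradients, and KLPO with a frozen sampler.

### 5.2 Groups of Rollouts

A *group rule* uses $N$ independent rollouts of the same prompt and vanishes at histories that none of them visits. Its rates and noise are defined as before.

**Proposition 6 (Reduction to One Rollout).** *Let a continuously differentiable group rule be consistent in every positive environment. Fix a history $s\ne s_1$, and send the probability of its last tool output to zero, renormalizing the others. Then the rates $\mu(f)$ of features supported on the subtree of $s$ converge to those of a consistent single-rollout rule on that subtree. The latter rule has noise at most $N\liminf\sigma^2$.*

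The lower bounds of Section 4 therefore apply in this limit, with a factor $N$ in the noise. Sharing a prompt is not enough when the rollouts do not share their later histories.

### 5.3 Consequences for Sampler Anchoring

Theorem 3 holds for every backup. Suppose a consistent unit-gain rule has $\lambda=0$. By Jensen's inequality, the laws of the remaining trajectory after any $(s,a)$ satisfy
$$
\operatorname{KL}(\pi^\star\,\|\,q)\le\log M<\log\frac{64H\sigma^2}{\eta^2\nu}.
$$
For polynomial noise and fixed $\eta$ and $\nu$, the continuation policy must lie within $O(\log H)$ nats of the sampler over the whole remaining episode. KLPO sets this divergence to zero and makes further progress by refreshing the sampler. A stable rule of polynomial noise can relax that choice only logarithmically.

## 6 Related Work

**Objectives without importance weights.** Score centering (Marek and Ryabinin, 2026) and KLPO (Zhang, 2026) use the sampler's continuation values. Bai et al. (2026) prove convergence of regularized score centering with refreshed samplers, deterministic transitions, and binary rewards. Closest to our question, Cao et al. (2026) study a family of weighted policy-gradient updates. They identify two consistent routes within it: trajectory-level weights, and KL regularization with the optimal soft value as baseline. We impose no such form on the update, and determine which consistent updates can be gradients or be stable.

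**Double sampling and the deadly triad.** Temporal-difference learning is not a gradient method (Barnard, 1993), and it can diverge off-policy (Baird, 1995). Touati et al. (2018) show the same for Retrace and Tree Backup. Our counterexamples adapt the $w\to2w$ example of Tsitsiklis and Van Roy (1996) so that they apply to every rule at once. Rowland et al. (2020) prove a tradeoff among variance, fixed-point bias, and contraction rate, which concerns tabular evaluation.

The classical remedies are consistent with our results. Emphatic methods (Sutton et al., 2016) keep products of ratios. Residual gradients (Baird, 1995) need a second transition from the same state. Gradient-TD methods (Sutton et al., 2009) train an auxiliary predictor of the Bellman error. The last two lie outside our class of rules, as do solvers that inspect the parameterization.

**Statistical lower bounds.** Jiang and Li (2016) give the Cramér–Rao bound for off-policy evaluation on trees. Wang et al. (2021) construct realizable problems that are exponentially hard for every estimator. We use the same idea of a value perturbation that the data barely detect. The tasks of Theorem 5 are statistically easy, so their difficulty comes from the form of the update.

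**Elicitation.** Bregman scores for means go back to Savage (1971). The first step in the proof of Theorem 1 is Osband's principle, and using Hessian symmetry to restrict losses follows Osband (1985) and Fissler and Ziegel (2016). The new step is to vary visitation probabilities while holding the Bellman solution fixed, which forces the product of ratios. The rules attaining Theorem 4 use the standard Cayley transform and a Kalman-type filter.

## 7 Conclusion

With random tools, every consistent single-rollout loss is built from importance-weighted returns. Stop-gradients can remove the weights, but below the variance of importance sampling they necessarily introduce instability. This explains why a stable, low-noise method such as KLPO must let its target move with the sampler.

These results concern a fixed sampler and worst-case parameterizations. Theorems 1, 3, and 4 are local, and Theorem 5 concerns mean dynamics. They do not say how often a given neural network meets an unstable direction.

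# Appendix

For an environment $P$ with target continuation policy $\pi^\star$, define
$$
(Tf)(s,a)=\sum_oP(o\mid s,a)\sum_{a'}\pi^\star(a'\mid sao)f(sao,a'),
$$
with $Tf=0$ at the last step. Then $T^H=0$.

The table of conditional means of $\delta_u$ vanishes at the target and has derivative $I-T$ there. The right side of (1) therefore has derivative $\sum_jT^j(I-T)=I$ at the target. Consequently,
$$
Q^\theta_P=\theta\quad\text{and}\quad\partial_\theta Q^\theta_P=0\qquad\text{at }\theta=Q_P^\star.\tag{3}
$$
Throughout, a history counts as a prefix of itself.

## A Proofs for Single-Rollout Losses

### A.1 The Classification

*Proof of Theorem 1.* We have
$$
\mathbb E\,\ell_\psi=\sum_sd_P(s)\big[\langle\nabla\psi_s(\theta_s),\theta_s-Q^\theta_P(s,\cdot)\rangle-\psi_s(\theta_s)\big].\tag{4}
$$
By (3), its gradient vanishes at $Q_P^\star$. This proves sufficiency.

For necessity, write $L_P=\mathbb E\,\ell$. Let $\mathcal N$ be an open neighborhood of $P_0$, consisting of positive environments, on which consistency holds. Put
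$$
\mathcal P_\theta=\{P\in\mathcal N:Q_P^\star=\theta\}.
$$
The equation $Q_P^\star=\theta$ imposes one linear constraint on each distribution $P(\cdot\mid s,a)$. The continuation values in that constraint are not all equal. We can therefore choose an open box $U$ around $\theta^\star$ on which $\mathcal P_\theta$ is nonempty and the four distinct values of Assumption 2 persist.

**Step 1: the gradient is a combination of Bellman errors.** Include terminal histories in the vector $d_P$. The map $P\mapsto d_P$ is a homeomorphism from positive environments onto the positive part of the affine space
$$
\mathcal X=\Big\{d:\ d(s_1)=1,\ \ \sum_od(sao)=q(a\mid s)d(s)\ \text{ for all }(s,a)\Big\}.
$$
Fix $\theta\in U$. The gradient $\nabla L_P(\theta)$ is linear in $d_P$, and so is each function
$$
D_{s,a}=q(a\mid s)d_P(s)\theta(s,a)-\sum_od_P(sao)V_\theta(sao).
$$

The common zeros of the $D_{s,a}$ form an affine subspace of $\mathcal X$. By consistency, the gradient vanishes on a nonempty relatively open part of this subspace, and hence on all of it. Each coordinate of the gradient is therefore a linear combination of the $D_{s,a}$ on $\mathcal X$.

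Thus there are tables $h_{s,a}(\theta)$, independent of $P$, such that
$$
\nabla L_P(\theta)=\sum_{s,a}h_{s,a}D_{s,a}=\mathbb E\sum_uh_{s_u,a_u}\delta_u\tag{5}
$$
for every $P$, including environments with zero entries.

Starting in $\mathcal P_\theta$, changing one distribution $P(\cdot\mid s,a)$ can make $D_{s,a}$ nonzero while all the others stay zero. The functions $D_{s,a}$ are thus linearly independent. Their coefficients $h_{s,a}$ are unique and smooth in $\theta$.

**Step 2: symmetry forces the ratios.** Take $P\in\mathcal P_\theta$ and differentiate (5) with $P$ fixed. All $D_{s,a}$ vanish at this point, so column $(s,a)$ of the Hessian is $d_P(s)k_{s,a}$, where
$$
k_{s,a}=q(a\mid s)h_{s,a}-\pi_\theta(a\mid s)h_{s^-,a^-}.\tag{6}
$$
Here $(s^-,a^-)$ is the pair preceding $s$, and the second term is absent at the root. Symmetry of the Hessian gives
$$
d_P(s)\,k_{s,a}(s',a')=d_P(s')\,k_{s',a'}(s,a)\qquad\text{for all }P\in\mathcal P_\theta.\tag{7}
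$$

Let $s\ne s'$, labeled so that $s'$ is not a prefix of $s$. At the tool call immediately preceding $s'$, slightly change the probability of the output leading to $s'$. Hold fixed the probability of the output leading toward $s$, if there is one. Among the remaining outputs, two have distinct continuation values. Use them to restore the total mass and the mean continuation value.

The new environment stays in $\mathcal P_\theta$. It has the same $d_P(s)$ and a different $d_P(s')$, so both coefficients in (7) are zero. Hence $k_{s,a}$ is supported on the history $s$.

Along a rollout, (6) reads
$$
h_{s_u,a_u}=\rho_uh_{s_{u-1},a_{u-1}}+\frac{k_{s_u,a_u}}{q(a_u\mid s_u)}.
$$
Unroll this recursion in (5) and apply (1). We obtain smooth matrices $K_s(\theta)$, with columns $k_{s,a}(s,\cdot)$, such that
$$
\nabla_{\theta_s}L_P(\theta)=d_P(s)K_s(\theta)\big(\theta_s-Q_P^\theta(s,\cdot)\big)\tag{8}
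$$
for all $P$ and all $\theta\in U$.

**Step 3: integration.** We proceed by induction on $u$. Suppose every $L_P$ is independent of the rows before step $u$, and fix $s$ at step $u$.

Changing a reachable verdict distribution below $(s,a)$ moves $Q_P^\theta(s,a)$ and no other entry of that row. Hence $y=\theta_s-Q^\theta_P(s,\cdot)$ ranges over a set with nonempty interior. In particular, (8) determines $K_s$, and $K_s$ is independent of the earlier rows.

Let $s'\ne s$ be at step $u$ or later. Give its last output probability zero and keep all other probabilities positive. Then $d_P(s')=0<d_P(s)$. By (8), $L_P$ does not depend on $\theta_{s'}$. Neither does $Q_P^\theta(s,\cdot)$. Differentiating (8) gives $(\partial_{\theta_{s'}}K_s)y=0$. The vector $y$ still ranges over a set with nonempty interior, so $K_s$ depends only on $\theta_s$.

The Hessian within row $s$ has entries
$$
d_P(s)\Big[(K_s)_{ji}+\sum_l\partial_i(K_s)_{jl}\,y_l\Big].
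$$
It is symmetric for an open set of $y$. Thus $K_s$ is symmetric and $\partial_i(K_s)_{jl}=\partial_j(K_s)_{il}$. Two applications of the Poincaré lemma give $K_s=\nabla^2\psi_s$ on the box.

Subtract from $\ell$ the step-$u$ summand of $\ell_\psi$. The remainder is consistent on $U$, so Steps 1 and 2 apply to it. By (4) and (8), its mean is independent of all rows up to step $u$. After $H$ steps, the mean of the remainder is independent of $\theta$. Shrinking the box lets us extend each $\psi_s$ smoothly to $\mathbb R^{\mathcal A}$. ∎

### A.2 The Coefficient of the Reward

*Proof of Corollary 2.* The gradient of $\ell-\ell_\psi$ has mean zero under every $P$. Moving probability between two verdicts shows that this gradient takes the same value at $\tau$ and $\tau'$. In $\ell_\psi$, only the first summand depends on $\theta_{s_1}$, and the verdict enters it only through $Z_1$. Differentiating that summand gives the formula. ∎

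## B Proofs for Update Rules

### B.1 Perturbing the Environment

Given a table $y$, define
$$
\xi_{s,a}(o)=y(s,a)\,\frac{V_{\theta^\star}(sao)-\theta^\star(s,a)}{\operatorname{Var}_{o'\sim P_0(\cdot\mid s,a)}V_{\theta^\star}(sao')},\qquad
\xi(\tau)=\sum_u\xi_{s_u,a_u}(o_u).
$$
The kernels $P_t=P_0(1+t\xi_{s,a})$ are environments for small $t$. Differentiating the Bellman equation shows that their targets have derivative $(I-T)^{-1}y$ at $t=0$.

The likelihood ratio of a rollout is $1+t\xi(\tau)+O(t^2)$. Consistency and continuity of $g$ therefore give
$$
J(I-T)^{-1}y=-\mathbb E[g(\theta^\star;\tau)\,\xi(\tau)].\tag{9}
$$

**Lemma B.1 (Errors Affect Only Prefixes).** *For a consistent rule, if $f$ is supported on one history $s$, then $Jf$ is supported on the prefixes of $s$.*

*Proof.* Apply (9) with $y=(I-T)f$, which is supported on $s$ and its parent. Suppose $s'$ is not a prefix of $s$. Then $\xi$ is constant on the rollouts that visit $s'$. The row $g_{s'}$ vanishes on all other rollouts and has mean zero. Hence $\mathbb E[g_{s'}\xi]=0$. ∎

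**Lemma B.2 (The Test Feature).** *Let $z$ be a table supported on last-step histories in the subtree of $s$. Let $m$ be the restriction of $(I-T)^{-1}z$ to that subtree, and let $e$ be the restriction of $\Pi m$ to $s$. Assume $\|e\|=1$. For $0<t<1$, put $f=\Pi m-(1-t)e$. Every consistent unit-gain rule satisfies*
$$
\langle f,Jf\rangle\le-t(1-t)+\frac{\sigma\|f\|\|z\|}{\sqrt\nu}.
$$

*Proof.* The table $(I-T)^{-1}z-m$ is supported on strict prefixes of $s$. By Lemma B.1, its image under $J$ pairs to zero with $f$.

Apply (9) with $y=z$, for which $\mathbb E\xi^2\le\|z\|^2/\nu$. Since $J\Pi=J$, the Cauchy–Schwarz inequality gives
$$
\langle f,J\Pi m\rangle\le\sigma\|f\|\|z\|/\sqrt\nu.
$$
The feature $f$ equals $te$ at $s$ and vanishes on its strict prefixes. Lemma B.1 and unit gain give $\langle f,Je\rangle=t\langle e,Je\rangle\ge t$. Combining the two bounds proves the lemma. ∎

### B.2 The Stability Threshold

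*Proof of Theorem 3.* Write $M(s',a')$ for the conditional second moment at any pair. Let $(s,a)$, at step $u$, attain the maximum $M$. Let $\mathbf 1_{s,a}$ indicate that the rollout passes through this pair, and take
$$
z=c\,\mathbf 1_{s,a}W_u/M,
$$
with $c$ chosen so that $\|e\|=1$. Put $b=c^2d_{P_0}(s)q(a\mid s)$. Then $\|e\|^2$ equals $b$ with a critic and $\eta b$ without one. In both cases $b\le1/\eta$.

The table $(I-T)^{-1}z$ is the conditional expectation of $z$ under $\pi^\star$. For $v\ge u$, this gives
$$
m_v=c\,\mathbf 1_{s,a}\,\rho_{u+1}\cdots\rho_v\,\frac{M(s_v,a_v)}{M}.
$$
Using $M(s_v,a_v)\le M$ in one factor,
$$
\mathbb E\,m_v^2\le\frac bM\,\mathbb E\big[(\rho_{u+1}\cdots\rho_v)^2M(s_v,a_v)\mid s,a\big]=b.
$$
Also $\|z\|^2=b/M$.

Take $t=1/2$ in Lemma B.2. Then $\|f\|^2\le H/\eta$, and the assumed noise bound gives
$$
\langle f,Jf\rangle\le-\frac14+\frac\sigma\eta\sqrt{\frac H{\nu M}}\le-\frac18 .
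$$
Dividing by $\|f\|^2$ proves the first claim.

For the converse, every feature satisfies
$$
\mathbb E\langle g^{\rm IS},f\rangle=\mathbb E\sum_uf_u\,(\theta-Q^\theta_{P_0})(s_u,a_u).
$$
By (3), $\mu\equiv1$. At the target, $|(\Pi\theta)_u|\le1$ and $|Z_u|\le H$ for $u\ge1$. The triangle and Cauchy–Schwarz inequalities give $\sigma\le\sqrt H(1+H\sqrt M)\le2H^{3/2}\sqrt M$. ∎

### B.3 Lower Bounds in Theorem 4

The case $\alpha>1$ follows from Theorem 3. Fix $0<\alpha<1$.

Apply Lemma B.2 at the root. Choose $e(a_1)$ with sampler mean zero and variance one. For constants $c_v\in[0,1]$, set
$$
m_u=e(a_1)\prod_{v=2}^u\frac{1+c_v(\rho_v-1)}{1+c_v\chi^2},\qquad z=m_H.
$$
Each factor has conditional mean one under $\pi^\star$, so $m=(I-T)^{-1}z$.

Suppose $\sum_{u\ge2}\|\Pi m_u\|^2\le1/p$, where the norm of a single step is its $L^2$ norm. Put $\kappa=\sqrt{1+p}$ and $t=1/(1+\kappa)$. Then
$$
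t^2\le\|f\|^2\le t^2+1/p,\qquad \frac{t(1-t)}{t^2+1/p}=\frac{\kappa-1}2.
$$
Lemma B.2 yields
$$
\lambda\ge\frac{\kappa-1}{2}-\frac{(1+\kappa)\,\sigma\|z\|}{\sqrt\nu}.\tag{10}
$$

**With a critic.** Take every $c_v=1$. Then $\|m_u\|^2=(1+\chi^2)^{1-u}$, so we may use $p=\chi^2$. Since $\sigma\|z\|\le M^{(\alpha-1)/2}\to0$, the lower bound follows from (10).

**Without a critic.** Given $p_H>0$, define backward in $u$
$$
c_u=\frac1{1+p_u},\qquad p_{u-1}=p_u(1+c_u\chi^2).\tag{11}
$$
Direct computation gives
$$
\|\Pi m_u\|^2=\|m_{u-1}\|^2\frac{c_u^2\chi^2}{(1+c_u\chi^2)^2},\qquad
\|m_u\|^2=\|m_{u-1}\|^2\frac{1+c_u^2\chi^2}{(1+c_u\chi^2)^2}.
$$
Hence $\|\Pi m_u\|^2+\|m_u\|^2/p_u=\|m_{u-1}\|^2/p_{u-1}$. Summing over $u$,
$$
\sum_{u\ge2}\|\Pi m_u\|^2+\frac{\|z\|^2}{p_H}=\frac1{p_1}.
$$

We next show that
$$
p_H=M^{-\alpha}e^{o(H)}\quad\Longrightarrow\quad p_1=(1-\alpha+o(1))\chi^2H.\tag{12}
$$
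Each step of (11) multiplies $p$ by at most $1+\chi^2$ and adds at most $\chi^2$. Thus $p$ stays below one for $\alpha H-o(H)$ steps, which gives the upper estimate.

For the lower estimate, fix $0<\epsilon<1$. While $p\le\epsilon$, each step multiplies it by at least $1+\chi^2/(1+\epsilon)$. It crosses $[\epsilon,1/\epsilon]$ in a number of steps bounded independently of $H$. Afterward, each step adds at least $\chi^2/(1+\epsilon)$. Letting $H\to\infty$ and then $\epsilon\to0$ proves (12).

Take $p_H=M^{-\alpha}$ and $p=p_1$. Then $\sigma\|z\|\le p_1^{-1/2}$, so the last term of (10) is $O(1)$. Equation (12) gives the claimed lower bound.

### B.4 Upper Bounds in Theorem 4

Give features the inner product $(f,f')=\mathbb E\sum_uf_uf'_u$. Represent the Jacobian by the operator $\mathsf J$ with $(f,\mathsf Jf')=\langle f,Jf'\rangle$.

Call a linear operator $Y$ *backward* if $(Yf)_s$ depends only on the values of $f$ in the subtree of $s$. Such operators are block triangular with respect to the $H$ steps. They are closed under sums, products, and inverses. We use two facts.

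First, let $g^0$ be a consistent rule and $Y$ a fixed backward operator. Then $\langle g,f\rangle=\langle g^0,Y^*\Pi f\rangle$ defines a consistent rule. It touches only visited histories, because $(Y^*f)_s$ depends only on prefixes of $s$. Its Jacobian is $Y\mathsf J_0$, and $\sigma\le\|Y\|\sigma_0$.

Second, suppose $\|S\|\le1$ and $I-S$ is invertible. The Cayley transform $\mathsf C=(I-S)^{-1}(I+S)$ satisfies
$$
(f,\mathsf Cf)=\|y\|^2-\|Sy\|^2\ge0\qquad\text{for }f=(I-S)y.\tag{13}
$$

**With a critic.** The rule $g^{\rm TD}$ has Jacobian $I-T$. It has $\sigma\le1$, because at the target the $\delta_u$ are martingale differences bounded by one.

Put $\kappa=\sqrt{1+\chi^2}$. By Cauchy–Schwarz, $\|T\|\le\kappa$. Take $S=-T/\kappa$ and $Y=(I-S)^{-1}=\sum_{j<H}S^j$. Then $\sigma\le H$ and
$$
\mathsf J=(I-S)^{-1}(I+\kappa S)=\frac{\kappa+1}2\,\mathsf C-\frac{\kappa-1}2\,I .
$$
Its diagonal blocks are identities, so the rule has unit gain. By (13), $\lambda\le(\kappa-1)/2$.

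**Without a critic.** For a function $k$ of a history and an action, write $qk$ and $\pi k$ for its action averages under $q$ and $\pi^\star$. Write $P$ for averaging over the next tool output. This is an $L^2$ contraction, and
$$
\|k\|^2=\|qk\|^2+\|\Pi k\|^2,\qquad\|\pi\Pi k\|\le\chi\|\Pi k\|.
$$

Start from $g^0=g^{\rm SC}$, which has $\sigma_0\le(H+1)\sqrt H$. Differentiating (2) gives
$$
(\mathsf J_0f)_u=f_u-\Pi k_u,\qquad k_H=0,\qquad k_{u-1}=P(qk_u+\pi f_u).
$$
Use (11) with $p_H=H^9M^{-\alpha}$. Define a backward operator $X:y\mapsto\iota$ by
$$
\hat k_H=0,\qquad \iota_u=y_u+\Pi\hat k_u,\qquad \hat k_{u-1}=P(q\hat k_u+c_u\pi\iota_u).
$$

To bound $X\mathsf J_0$, take $y=\mathsf J_0f$, and put $r_u=k_u-\hat k_u$ and $n_u=f_u-c_u\iota_u$. Then
$$
\iota_u=f_u-\Pi r_u,\qquad n_u=c_u(p_uf_u+\Pi r_u),\qquad r_{u-1}=P(qr_u+\pi n_u).
$$
Expanding the squares gives
$$
\|f_u\|^2+\frac{\|\Pi r_u\|^2}{p_u}=c_u\|\iota_u\|^2+\frac{\|n_u\|^2}{c_up_u}.
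$$
Since $p_{u-1}=p_u+\chi^2c_up_u$, Cauchy–Schwarz gives
$$
\frac{\|r_{u-1}\|^2}{p_{u-1}}\le\frac{\|qr_u\|^2}{p_u}+\frac{\|n_u\|^2}{c_up_u}.
$$
Combining the two,
$$
c_u\|\iota_u\|^2+\frac{\|r_{u-1}\|^2}{p_{u-1}}\le\|f_u\|^2+\frac{\|r_u\|^2}{p_u},
$$
where the second term on the left is omitted for $u=1$. Sum over $u$, using $r_H=0$ and $c_u\ge c_1$. The result is
$$
\|X\mathsf J_0\|\le\kappa:=\sqrt{1+p_1}.
$$

Thus $S=X\mathsf J_0/\kappa$ is a backward contraction with diagonal blocks $I/\kappa$. Take $Y=\frac{\kappa-1}{\kappa}(I-S)^{-1}X$. The resulting rule has
$$
\mathsf J=(\kappa-1)(I-S)^{-1}S=\frac{\kappa-1}2(\mathsf C-I).
$$
Its diagonal blocks are identities, and (13) gives $\lambda\le(\kappa-1)/2$. By (12), this is the claimed rate.

It remains to bound the noise. The operator $\mathsf C$ is block triangular with diagonal blocks $\frac{\kappa+1}{\kappa-1}I$. Applying (13) to features supported on two steps bounds each off-diagonal block by $2\frac{\kappa+1}{\kappa-1}$. Since $(I-S)^{-1}=(\mathsf C+I)/2$, we obtain $\|Y\|\le2H\|X\|$.

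The recursion defining $X$ gives
$$
\|\hat k_{u-1}\|\le\sqrt{1+c_u^2\chi^2}\,\|\hat k_u\|+\chi\|y_u\|\le\sqrt{p_{u-1}/p_u}\,\|\hat k_u\|+\chi\|y_u\|.
$$
Hence $\|X\|\le1+H\chi\sqrt{p_1/p_H}$. Since $p_1=O(H)$, we conclude that $\sigma^2=O(H^8/p_H)$, which is at most $M^\alpha$ for large $H$. This completes the proof of Theorem 4. ∎

## C Proofs for Biased Rules and Groups

### C.1 The Lower Bound without Consistency

*Proof of Theorem 5.* Conditional on the episode continuing, Hoeffding's inequality gives $q(E)\le\zeta$ and $\pi_{\rm ref}(E)\ge1-\zeta$.

Let $\pi_x\propto\pi_{\rm ref}e^{x\mathbf 1_E/\beta}$. For $|x|\le1/2$, the condition on $\zeta$ gives $dc/dx=\pi_x(E)\ge1/2$. Thus every $|c|\le1/4$ corresponds to a valid environment.

The root entries of $\Theta(b,c)$ are $\frac12$ and $\frac12+\frac{b+c}2$. The later entries do not depend on $b$. Their derivatives in $c$ are zero after $a_1=0$, and equal $\pi_x(E\mid s,a)/\pi_x(E)\in[0,2]$ after $a_1=1$.

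The statistic
$$
4\big(R-\tfrac12\big)\mathbf 1\{a_1=1\text{ and the episode ends early}\}
$$
has mean $b$ and second moment one. Since $w^\star=\pm(b-b_0)$, with the sign determined by the model, averaging this statistic proves the first claim.

For the second claim, fix a starting point and $\Delta\in[\frac1{32},\frac1{16}]$. Consider the four tasks with $i\in\{1,2\}$ and $w^\star=\pm\Delta$. All four start at the same table, where
$$
\partial_w\theta^1=e,\qquad\partial_w\theta^2=e+f.
$$
Here $e$ has the single nonzero entry $e(s_1,1)=1/2$. The table $f$ is supported on later histories, with $\|f\|_\infty\le4$.

Let $\Gamma_{i,\pm}=\mp\mathbb E_{i,\pm}\langle g,\partial_w\theta^i\rangle$ be the initial velocity toward the optimum. Then
$$
\sum_{i,\pm}\Gamma_{i,\pm}
=(\mathbb E_{2,-}-\mathbb E_{1,+})\langle g,e\rangle
+(\mathbb E_{1,-}-\mathbb E_{2,+})\langle g,e\rangle
+(\mathbb E_{2,-}-\mathbb E_{2,+})\langle g,f\rangle .
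$$

In each of the first two differences, the environments have the same $b$. Their rollout laws agree unless the episode continues and $E$ occurs, which has probability at most $\zeta/2$. Each difference is therefore at most $B\zeta/2$.

In the third difference, $\langle g,f\rangle$ vanishes on episodes that end early, so $b$ is irrelevant. The same argument bounds this difference by $4B\zeta$. Hence
$$
\sum_{i,\pm}\Gamma_{i,\pm}\le5B\zeta\tag{14}
$$
for every starting point and every $\Delta$.

Suppose some task has $\Gamma<0$. A solution of its one-dimensional differential equation cannot cross $w=0$ toward $w^\star$. It therefore stays at distance at least $1/32$ forever.

Otherwise, (14) gives $0\le\Gamma\le5B\zeta$ for every task. Take model 1 with starting point $(0,0)$ and $w^\star=1/16$. Its velocity at any $w\in[0,1/32]$ is the initial velocity of the task with starting point $(w,0)$ and optimum $1/16-w$. This velocity is at most $5B\zeta$, so crossing the interval takes time at least $1/(160B\zeta)$. ∎

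### C.2 Groups of Rollouts

*Proof of Proposition 6.* Write $d=d_P(s)$. The target inside the subtree of $s$ does not change as $d\to0$. The target outside converges to a table $\theta^{\rm out}$ that is independent of the environment inside.

For a rollout $\tau$ through $s$, define on the subtree
$$
g^{(1)}(\theta^{\rm in};\tau)=\sum_{j=1}^N\mathbb E\,g(\theta^{\rm out},\theta^{\rm in};\tau_1,\dots,\tau_{j-1},\tau,\tau_{j+1},\dots,\tau_N),
$$
where the other rollouts come from the limiting environment. They never enter the subtree, so $g^{(1)}$ is a single-rollout rule.

If no rollout visits $s$, the group update vanishes on the subtree. Two or more rollouts visit it with probability $O(d^2)$. Therefore, on the subtree, the mean group update at the target divided by $d$ converges to the mean of $g^{(1)}$. This holds for every positive environment inside the subtree, so $g^{(1)}$ is consistent.

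The same expansion applies to the Jacobian in $\theta^{\rm in}$. The squared norm of a feature in the subtree is $d$ times its squared norm conditional on $s$, so the rates converge.

Finally, $d^{-1}\mathbb E\langle g,f\rangle^2$ converges to a sum of $N$ second moments, one for each position of the rollout that visits $s$. By Jensen's inequality and Cauchy–Schwarz, this sum is at least $N^{-1}\mathbb E[\langle g^{(1)},f\rangle^2\mid s]$. This proves the noise bound. ∎
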